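\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bY}{\mathbf{Y}}

\title{\bf Nearly Lossless LMI Conditions for Data-Driven Control\\
under Minkowski Sums of Energy-Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

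\begin{document}
\maketitle

\begin{abstract}
When data are corrupted by several noise sources, the admissible noise forms a Minkowski sum of matrix ellipsoids. Enclosing this sum in one matrix ellipsoid gives a linear matrix inequality (LMI) for controller design, but can lose a constant factor in the tolerable noise level. This paper shows that, for a fixed number of energy-bounded sources, the loss can be made arbitrarily small at polynomial size. For each fixed $\epsilon>0$, we construct an LMI that guarantees a given quadratic matrix inequality for all consistent systems, and that is feasible whenever this inequality holds under noise bounds enlarged by $1+\epsilon$. Its size is independent of the data length and polynomial in the system dimensions, with an exponent that grows rapidly with $1/\epsilon$ and the number of sources. We assume two rank conditions and a signal-to-noise condition, the last of which is vacuous when only the next-state data are perturbed. The main tool is a matrix S-lemma with polynomial multipliers whose degree does not depend on the dimensions. We also show that deciding exactly whether the data are informative for quadratic stabilization is coNP-hard, already for one disturbance and one source of measurement noise.
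\end{abstract}

\section{INTRODUCTION}

In robust data-driven control, a controller must meet a specification for every system that could have produced the measurements. This problem is well understood when the noise lies in a single matrix ellipsoid. The consistent systems are then described by one quadratic matrix inequality (QMI), and the matrix S-lemma gives a linear matrix inequality (LMI) that is necessary and sufficient. Such results are available for disturbances~\cite{WCM,WCET} and for measurement noise~\cite{BLDM,KSinf}.

An experiment usually contains both kinds of noise, each with its own bound. The total perturbation then lies in a Minkowski sum of matrix ellipsoids. Kaminaga and Sasahara enclose the sum in one matrix ellipsoid, chosen either jointly with the controller~\cite{KSinf} or beforehand by a convex volume minimization~\cite{KS}. The latter study finds that the faster choice gives weaker guarantees. Even the joint choice is conservative: we give an example with two sources in which it fails, although a controller exists for noise bounds enlarged by any factor below $\sqrt2$. This raises the question of how much conservatism is the necessary price of an LMI of polynomial size.

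We answer this question for a fixed number $K$ of energy-bounded sources, under the rank and signal-to-noise conditions of Assumption~\ref{ass}. For each fixed $\epsilon$, an LMI of polynomial size loses at most a factor $1+\epsilon$ in the noise level (Theorem~\ref{thm:main}). The comparison is with the exact set of consistent systems. The guarantee holds for every QMI specification, and the specification enters the LMI linearly, so the controller can be optimized. In contrast, the exact problem is coNP-hard for $K=2$. Unless $\mathrm P=\mathrm{NP}$, no algorithm attains the factor $1+\epsilon$ in time polynomial in both the input size and $1/\epsilon$ (Theorem~\ref{thm:hard}).

The construction has two steps. First, we describe the consistent systems by an LMI whose number of matrix terms depends only on $K$. Second, we prove an approximate matrix S-lemma for every nonempty bounded set described by such an LMI with bounded coefficients (Theorem~\ref{thm:S}). It states that the standard sum-of-squares hierarchy converges on these sets at a rate independent of the dimensions and of the specification.

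The multiplier degree that we obtain is far too large for computation, so the result concerns what polynomial-size LMIs can achieve in principle. It does not cover instantaneous or element-wise bounds, where the number of sources grows with the data length.

\subsection*{Related Work}

The closest works are~\cite{KS,KSinf}, whose conditions for sums of noise sources are sufficient only. Multiplier conditions for several uncertainty descriptions appear in~\cite{BSA}, and exact conditions for a generalized Frobenius norm bound appear in~\cite{HCW}. The hierarchy that we use is of the type introduced in~\cite{SH,HL}, and related hierarchies are applied to errors-in-variables control in~\cite{MDS}. These works establish convergence for each fixed problem. Quantitative rates such as that of~\cite{FF} require a degree that grows with the dimension. Our contribution to the hierarchy is a degree bound without this growth.

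For vector variables, the S-procedure with several constraints is tight up to a logarithmic factor~\cite{BNR}, and a fixed number of homogeneous quadratic equations can be tested in polynomial time~\cite{Bar}. Theorem~\ref{thm:hard} shows that a fixed number of matrix bounds behaves differently. Classical hardness proofs such as~\cite{PR} use many independent scalar uncertainties, which we simulate with two energy bounds.

Our proof borrows two ideas. Reweighting a moment functional before rounding it comes from~\cite{BRS,BKS}. Nearly commuting cutoff operators come from the quasicentral approximate units in Arveson's proof of Voiculescu's theorem~\cite{Arv}.

\subsection*{Notation and Organization}

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the Frobenius norm, and $\norm M_*=\tr(MM^\top)^{1/2}$ for the nuclear norm. A contraction is a matrix of spectral norm at most one. The relation $M\approx_a M'$ means $\norm{M-M'}\le a$. Constants in $O(\cdot)$ are absolute.

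Sections~\ref{sec:pre} and~\ref{sec:prob} give the noise model and the problem. Section~\ref{sec:cvx} describes the consistent systems by convex constraints, and Section~\ref{sec:S} proves the matrix S-lemma. Section~\ref{sec:design} combines them and proves the hardness result. Section~\ref{sec:con} concludes.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Sums of Energy-Bounded Noise Sources}

Consider an unknown system $x_+=A^*x+B^*u$ with $n$ states and $m$ inputs. From the measurements $X_+,X\in\R^{n\times T}$ and $U\in\R^{m\times T}$, form
\[
V=\mat{X\\U},\qquad D=\mat{X_+\\-V}.
\]
For a candidate system $(A,B)$, write $S=[I_n\ A\ B]$. The data satisfy $[I_n\ A^*\ B^*](D-\Delta)=0$ for a perturbation $\Delta$. At noise level $\gamma>0$, the admissible perturbations are
\begin{equation}\label{noise}
\Delta=\sum_{k=1}^K\Delta_k,\qquad \Delta_k\Delta_k^\top\preceq\gamma^2R_k,
\end{equation}
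where the matrices $R_k\succeq0$ of order $2n+m$ are known. Equivalently, $\Delta_k=R_k^{1/2}\Omega_k$ with $\norm{\Omega_k}\le\gamma$. The set of consistent systems is
\[
\Sigma_\gamma=\{(A,B)\mid SD=S\Delta\text{ for some $\Delta$ satisfying~\eqref{noise}}\}.
\]
The prior knowledge corresponds to $\gamma=1$. Larger levels serve to measure conservatism.

Let $R_k^V$ be the lower-right block of $R_k$ of order $n+m$, and let $\cI=\{k\mid R_k^V\ne0\}$. The sources outside $\cI$ act only on $X_+$, as disturbances do. The sources in $\cI$ also corrupt the regressors $V$.

\subsection{Control Specifications}

A specification is a QMI
\begin{equation}\label{spec}
S\Phi S^\top\succeq0,\qquad\Phi\in\mathbb S^{2n+m}.
\end{equation}
Quadratic stabilization and common-Lyapunov-function conditions for $H_2$ and $H_\infty$ performance lead to such inequalities~\cite{WCM,KSinf}. We call the data \emph{informative at level $\gamma$} if there are $P\succ0$ and a gain $K_c$ such that
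\[
P-(A+BK_c)P(A+BK_c)^\top\succ0\quad\text{for all }(A,B)\in\Sigma_\gamma.
\]

\section{PROBLEM FORMULATION}\label{sec:prob}
\subsection{Problem Setting and Assumptions}

Fix $\epsilon\in(0,1/4]$. An LMI in $\Phi$ and auxiliary variables, possibly including linear equations, is \emph{$\epsilon$-lossless} if the following hold for every $\Phi$.
\begin{itemize}
\item[(P1)] If the LMI is feasible, then~\eqref{spec} holds on $\Sigma_1$.
\item[(P2)] If~\eqref{spec} holds on $\Sigma_{1+\epsilon}$, then the LMI is feasible.
\end{itemize}
We seek an $\epsilon$-lossless LMI of size polynomial in $n$ and $m$.

Let $c\ge1$ be the smallest number such that $R_l\preceq c^2R_k$ for all $l$ and all $k\in\cI$, with $c=\infty$ if there is no such number. Set
\[
\kappa=2K\min\{c,1/\epsilon\}.
\]

\begin{ass}\label{ass}
The set $\Sigma_1$ is nonempty, and the following hold.
\begin{itemize}
\item[(i)] $VV^\top\succ0$.
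\item[(ii)] $\Theta\coloneqq\sum_k\hat SR_k\hat S^\top\succ0$, where $\hat S=[I_n\ \ X_+V^\top(VV^\top)^{-1}]$ is the least-squares model.
\item[(iii)] $VV^\top\succeq\kappa\sum_kR_k^V$.
\end{itemize}
\end{ass}

Condition (ii) holds, for example, if the disturbances reach every state direction or if some $R_k$ is positive definite. Condition (iii) is vacuous when $\cI$ is empty. For one disturbance and one source of measurement noise with $R_1\preceq c^2R_2$, it follows for every $\epsilon$ from $VV^\top\succeq4cR_2^V$. This is the signal-to-noise condition of~\cite{BLDM} with an additional factor $4c$. For arbitrary sources, a signal-to-noise energy ratio of $2K/\epsilon$ suffices.

\subsection{Conservatism of a Single Outer Matrix Ellipsoid}

For~\eqref{noise} with $\gamma=1$, the parameterized outer ellipsoids of~\cite{KS} are
\begin{equation}\label{family}
\Delta\Delta^\top\preceq\sum_kR_k/t_k,\qquad t_k>0,\quad\sum_kt_k=1.
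\end{equation}
By the reformulation in~\cite[Sec.~IV]{KS}, every matrix ellipsoid certified by the containment LMI of that paper contains a member of this family. Optimizing over the family does not give (P2).

\begin{prp}
There are data with $K=2$ satisfying Assumption~\ref{ass} that are informative at every level $\gamma<\sqrt2$, but are not informative under any of the noise bounds~\eqref{family}.
\end{prp}
\begin{proof}
Let $n=2$, $m=1$, $r=[1\ {-1}]^\top$, $X_+=[r\ 0]$, $V=[0\ \sqrt2I_3]$, and $R_k=\diag(e_ke_k^\top,0)$, where $e_1,e_2$ is the standard basis of $\R^2$. On $\Sigma_\gamma$, each row of $[A\ B]$ has squared norm at most $(\gamma^2-1)/2$. Hence $\norm A<1$ for $\gamma<\sqrt2$, and $P=I$, $K_c=0$ prove informativity.

Under~\eqref{family}, a system is consistent if and only if
\[
2[A\ B][A\ B]^\top\preceq\diag(1/t_1,1/t_2)-rr^\top=yy^\top,\qquad y=\mat{\sqrt{t_2/t_1}\\\sqrt{t_1/t_2}}.
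\]
The system $A=yy^\top/(\sqrt2\norm y)$, $B=0$ is consistent and has the eigenvalue $\norm y/\sqrt2\ge1$.
\end{proof}

There are two obstacles to removing this loss. The equation $SD=S\Delta$ is bilinear when $\cI$ is nonempty. Moreover, verifying a QMI over a convex set of matrices is still a nonconvex problem. The next two sections treat them in this order.

\section{CONVEX DESCRIPTION OF THE CONSISTENT SYSTEMS}\label{sec:cvx}

Under Assumption~\ref{ass}, parameterize systems by $Z\in\R^{n\times(n+m)}$ through
\begin{equation}\label{coord}
S=\hat S+\Theta^{1/2}Z(VV^\top)^{-1/2}[0\ \ I_{n+m}],
\end{equation}
and identify $(A,B)$ with $Z$. Put $\bar V=(VV^\top)^{-1/2}V$ and
\[
\Upsilon=\Theta^{-1/2}SD=\Upsilon_0-Z\bar V,\qquad G_k=\Theta^{-1/2}SR_k^{1/2}=E_k+ZF_k,
\]
where $\Upsilon_0$, $E_k$, and $F_k$ do not depend on $Z$. Write $G=[G_1\cdots G_K]$, and define $E$ and $F$ likewise. Then $F_k=0$ for $k\notin\cI$, and
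\begin{equation}\label{normal}
\bar V\bar V^\top=I,\qquad\Upsilon_0\bar V^\top=0,\qquad EE^\top=I,\qquad\kappa FF^\top\preceq I.
\end{equation}
In particular, $\Upsilon\Upsilon^\top=\Upsilon_0\Upsilon_0^\top+ZZ^\top$.

We have $Z\in\Sigma_\gamma$ if and only if $\Upsilon=\sum_kG_k\Omega_k$ with $\norm{\Omega_k}\le\gamma$. In that case, $\kappa\ge2K$ gives
\begin{equation}\label{bounds}
\max\{\norm Z,\norm{\Upsilon_0}\}\le\norm\Upsilon\le\gamma\sqrt K\norm G,\qquad\norm G\le1+\gamma\norm G/\sqrt2.
\end{equation}
Thus the closed set $\Sigma_{1+\epsilon}$ is compact. On $\Sigma_1$, we have $\norm G\le4$ and $\norm Z,\norm{\Upsilon_0}\le4\sqrt K$.

We replace the noise matrices by a matrix $\Gamma\in\mathbb S^{Kn}$ with $n\times n$ blocks $\Gamma_{kl}$. Set $J_k=\Gamma_{kk}-G_kG_k^\top$. For a tolerance $\rho\ge0$, consider
\begin{equation}\label{cvx}
\begin{gathered}
\Gamma\succeq0,\qquad J_k\succeq0\ \ (k\in\cI),\qquad J_k\preceq\rho^2I\ \ (k\notin\cI),\\
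\Upsilon\Upsilon^\top+\kappa\sum_{k\in\cI}J_k\preceq\sum_{k,l}\Gamma_{kl}+\rho^2I.
\end{gathered}
\end{equation}
A source in $\cI$ may now exceed its bound, but the excess $J_k$ is penalized with weight $\kappa$. These constraints are convex in $(Z,\Gamma)$, because the quadratic term in the last one is $Z(I-\kappa FF^\top)Z^\top$.

\begin{thm}\label{thm:cvx}
Suppose that Assumption~\ref{ass} holds.
\begin{itemize}
\item[(a)] If $Z\in\Sigma_1$, then~\eqref{cvx} holds with $\rho=0$ for some $\Gamma$ with $\norm{\Gamma_{kl}}\le16$ for all $k,l$.
\item[(b)] If~\eqref{cvx} holds with $\rho=\epsilon/(10K)$, then $Z\in\Sigma_{1+\epsilon}$.
\item[(c)] If $c\le1/\epsilon$ and~\eqref{cvx} holds with $\rho=0$, then $Z\in\Sigma_1$. Hence $\Sigma_1$ is convex when $c\le1/\epsilon$.
\end{itemize}
\end{thm}
\begin{proof}
For (a), write $\Upsilon=\sum_kG_k\Omega_k$ with contractions $\Omega_k$, and take
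\[
\Gamma=[G_k\Omega_k\Omega_l^\top G_l^\top]_{k,l}+\diag_k\bigl(G_k(I-\Omega_k\Omega_k^\top)G_k^\top\bigr).
\]
Then $\Gamma\succeq0$, $J_k=0$, $\sum_{k,l}\Gamma_{kl}\succeq\Upsilon\Upsilon^\top$, and $\norm{\Gamma_{kl}}\le\norm G^2\le16$.

For (b) and (c), we use support functions. We have $Z\in\Sigma_\gamma$ if $\tr(\Lambda^\top\Upsilon)\le\gamma\sum_k\norm{\Lambda^\top G_k}_*$ for all $\Lambda\in\R^{n\times T}$. By polar decomposition of $\Lambda$ and continuity, it suffices to show that
\begin{equation}\label{dual}
a\coloneqq\norm{H\Upsilon}_*\le\gamma p,\qquad p\coloneqq\sum_k\norm{HG_k}_*,
\end{equation}
for every $H\succ0$.

Suppose that~\eqref{cvx} holds with $0<\rho\le\epsilon/(10K)$. Let $P_k=(HG_kG_k^\top H)^{1/2}$ and $P=\sum_kP_k$, so that $p=\tr P$. Let $\tau=0$ if $c\le1/\epsilon$, and $\tau=\epsilon/K$ otherwise. Define
\[
N_k=\begin{cases}P_k+\rho H+\tau P,&k\in\cI,\\P_k+\rho H,&k\notin\cI,\end{cases}\qquad N=\sum_kN_k.
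\]
These matrices play the role of the scalars $t_k$ in~\eqref{family}. We claim that $N\preceq\kappa N_k$ for $k\in\cI$. If $\tau=0$, operator monotonicity of the square root gives $P_l\preceq cP_k$, so $N\preceq KcP_k+K\rho H\preceq\kappa N_k$. Otherwise, $\kappa\tau=2$ and $N\preceq2P+K\rho H\preceq\kappa N_k$. Hence $N_k^{-1}\preceq\kappa N^{-1}$ for $k\in\cI$.

For any vectors $v_k$, the Cauchy--Schwarz inequality gives $(\sum_kv_k)^\top N^{-1}(\sum_kv_k)\le\sum_kv_k^\top N_k^{-1}v_k$. Decomposing $\Gamma\succeq0$ into rank-one terms, we obtain
\[
\sum_{k,l}\tr(N^{-1}H\Gamma_{kl}H)\le\sum_k\tr\bigl(N_k^{-1}(P_k^2+HJ_kH)\bigr).
\]
Combine this with the last inequality in~\eqref{cvx}. By the claim, the terms containing $J_k$ with $k\in\cI$ have a nonpositive sum. Since $N_k\succeq P_k$ and $N\succeq N_k\succeq\rho H$, the other terms give
\[
\tr(N^{-1}H\Upsilon\Upsilon^\top H)\le p+(K+1)\rho\tr H.
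\]
Also, $\tr N\le(1+K\tau)p+K\rho\tr H$. Therefore,
\[
a\le\norm{N^{1/2}}_F\norm{N^{-1/2}H\Upsilon}_F\le(1+K\tau/2)p+2K\rho\tr H.
\]
By~\eqref{normal} and $Z=-\Upsilon\bar V^\top$, we have $\tr H=\norm{HE}_*\le\norm{HG}_*+\norm{HZF}_*\le p+a$. Thus~\eqref{dual} holds with
\[
\gamma=\frac{1+K\tau/2+2K\rho}{1-2K\rho}.
\]
In case (b), this is at most $(1+0.7\epsilon)/(1-0.2\epsilon)\le1+\epsilon$. In case (c), we have $\tau=0$ and may let $\rho\to0$.
\end{proof}

\section{A DIMENSION-FREE MATRIX S-LEMMA}\label{sec:S}
\subsection{The LMI Condition}

This section is independent of the control problem, and its notation is local. A \emph{pencil of length $h$} in $Y\in\R^{q\times r}$ is a map
\[
\cL(Y)=L_0+\sum_{j=1}^h\bigl(L_jYM_j+(L_jYM_j)^\top\bigr)\in\mathbb S^s
\]
such that all $L_j$ and $M_j$, including $L_0$, are contractions, and $\left[\begin{smallmatrix}I&Y^\top\\Y&I\end{smallmatrix}\right]$ is a diagonal block of $\cL(Y)$. Define
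\[
\cU_\delta=\{Y\mid\cL(Y)\succeq-\delta I\}.
\]
For $\Phi\in\mathbb S^{r+q}$, we wish to certify on $\cU_0$ that
\begin{equation}\label{qmi}
\mat{I\\Y}^\top\Phi\mat{I\\Y}\succeq0.
\end{equation}

Introduce indeterminates $\xi=(x,w)\in\R^r\times\R^q$, and let $\mu$ be the vector of monomials of degree at most $d$ in $(\xi,Y)$. The \emph{LMI of order $d$} asks for matrices $S_0,S_1\succeq0$ and a polynomial vector $\lambda$ of degree at most $2d$ such that
\begin{equation}\label{lmi}
\xi^\top\Phi\xi=\mu^\top S_0\mu+\tr\bigl(S_1(\cL(Y)\otimes\mu\mu^\top)\bigr)+\lambda^\top\mat{1-\norm\xi^2\\w-Yx}
\end{equation}
identically. Comparing coefficients gives linear equations in $(\Phi,S_0,S_1,\lambda)$.

\begin{thm}\label{thm:S}
Let $\cL$ be a pencil of length $h$ with $\cU_0\ne\emptyset$. Let $0<\delta\le1$, $\ell=\lceil490h/\delta\rceil$, and $d>\ell^{25\ell}$. Then the following hold for all $q,r,s$ and all $\Phi\in\mathbb S^{r+q}$.
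\begin{itemize}
\item[(a)] If~\eqref{lmi} is feasible, then~\eqref{qmi} holds on $\cU_0$.
\item[(b)] If~\eqref{qmi} holds on $\cU_\delta$, then~\eqref{lmi} is feasible.
\end{itemize}
\end{thm}

To prove (b), we turn a dual solution of~\eqref{lmi} into an element of $\cU_\delta$ that violates~\eqref{qmi}. A dual solution gives an operator that satisfies the pencil inequality on a larger space. We transfer a small part of this operator to the original space and use a fixed element of $\cU_0$ for the rest.

\subsection{Reweighting and Localization}

A \emph{moment functional of order $d$} is a linear functional $\varphi$ on the polynomials of degree at most $2d$ in $(\xi,Y)$ such that $\varphi(1)=1$ and the following hold:
\begin{itemize}
\item $\varphi(f^2)\ge0$ for $\deg f\le d$;
\item $\varphi(f^\top\cL(Y)f)\ge0$ for polynomial vectors $f$ with $\deg f\le d-1$;
\item $\varphi(f\cdot(1-\norm\xi^2))=0$ and $\varphi(f\cdot(w-Yx))=0$ for $\deg f\le2d-2$.
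\end{itemize}
Its mean and covariance are $b=\varphi(\xi)$ and $C=\varphi(\xi\xi^\top)-bb^\top\succeq0$. They satisfy $\norm b^2+\tr C=1$.

\begin{lem}\label{lem:rew}
Let $\varphi$ be a moment functional of order $d>t$, where $t\ge1$ is an integer. There is a random moment functional $\varphi'$ of order $2$, taking finitely many values, such that $\E\varphi'(\xi\xi^\top)=\varphi(\xi\xi^\top)$ and its covariance satisfies $\E\norm{C'}\le t^{-1/2}$.
\end{lem}
\begin{proof}
We describe a step that lowers the order by one. If $C=0$, restrict $\varphi$ to the lower order. Otherwise, let $u$ be a unit eigenvector for the largest eigenvalue of $C$, and put $a=u^\top b$, so that $|a|<1$. With probabilities $(1\pm a)/2$, pass to
\[
\varphi_\pm(f)=\frac{\varphi((1\pm u^\top\xi)f)}{1\pm a}=\frac{\varphi(\norm{\xi\pm u}^2f)}{2(1\pm a)}.
\]
The second expression shows that $\varphi_\pm$ is a moment functional of order $d-1$. The first shows that its expectation agrees with $\varphi$ and that its mean is $b_\pm=b\pm Cu/(1\pm a)$. Hence
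\[
\E\norm{b_\pm}^2=\norm b^2+\frac{\norm C^2}{1-a^2}\ge\norm b^2+\norm C^2.
\]
Repeat this step $t$ times, and let $C_i$ be the covariance after $i$ steps. All means have norm at most one, so $\sum_{i=0}^{t-1}\E\norm{C_i}^2\le1$. Choose $i<t$ with $\E\norm{C_i}^2\le1/t$, and restrict the corresponding functional to order $2$.
\end{proof}

Let $\cH$ be a finite-dimensional Euclidean space. We let a matrix $G\in\R^{N\times N}$ act on $\R^N\otimes\cH$ as $G\otimes I$, and use the same symbol for both.

\begin{lem}\label{lem:loc}
Let $G_1,\dots,G_\nu\in\R^{N\times N}$ be a list of contractions that contains $I$ and is closed under transposition. Let $\ell\ge5\nu$ be an integer, and call each of the $\nu^\ell$ products $G_{i_1}\cdots G_{i_\ell}$ a word. Let $v\in\R^N\otimes\cH$ be a unit vector, let $g\in\cH$, and set $J=I_N\otimes g^\top$ and $\hat v=Jv$. Suppose that
\begin{equation}\label{gram}
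|\langle U\hat v,U'\hat v\rangle-\langle Uv,U'v\rangle|\le\ell^{-5\ell}\quad\text{for all words }U,U'.
\end{equation}
Then there is a contraction $W\colon\R^N\otimes\cH\to\R^N$ such that, with $\eta=7/\ell$,
\[
G_iW\approx_\eta WG_i\ \text{ for all }i,\qquad Wv\approx_\eta\hat v,\qquad W^\top\hat v\approx_\eta v.
\]
\end{lem}
\begin{proof}
We construct increasing orthogonal projections on $\R^N\otimes\cH$. Set $P_0=0$ and $P_1=vv^\top$. Given $P_j$ with $j\ge1$, put
\[
B_j=\sum_iG_iP_jG_i^\top,\qquad B_j'=(I-P_j)B_j(I-P_j).
\]
Obtain $P_{j+1}$ by adding to $P_j$ the spectral projection of $B_j'$ for the eigenvalues at least $\ell^{-2}$. Then
\begin{equation}\label{band}
\norm{(I-P_{j+1})G_iP_j}\le1/\ell\qquad(j\ge0).
\end{equation}
Since $P_j\preceq B_j\preceq\nu I$, we have $B_j'\preceq2B_j+2P_jB_jP_j\preceq(2+2\nu)B_j$. Thus $P_{j+1}\preceq P_j+\ell^2B_j'\preceq\ell^3B_j$. By induction, $B_\ell\preceq\ell^{3\ell}\Xi\Xi^\top$, where the columns of $\Xi$ are the vectors $Uv$ for all words $U$.

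As $JU=UJ$, condition~\eqref{gram} gives $\norm{\Xi^\top(J^\top J-I)\Xi}\le\nu^\ell\ell^{-5\ell}$. Any $M$ with $MM^\top\preceq aB_\ell$ factors as $M=\Xi M'$ with $\norm{M'}^2\le a\ell^{3\ell}$. Consequently,
\begin{equation}\label{iso}
MM^\top\preceq aB_\ell\quad\Longrightarrow\quad\norm{M^\top(J^\top J-I)M}\le a\ell^{-2}.
\end{equation}

Now let $\Pi=\ell^{-1}\sum_{j=1}^\ell P_j$. Then $\Pi v=v$ and $\Pi^2\preceq P_\ell$. For a member $G$ of the list, write
\[
(I-P_j)GP_j=(P_{j+1}-P_j)G(P_j-P_{j-1})+(I-P_{j+1})GP_j+(P_{j+1}-P_j)GP_{j-1}.
\]
For different $j$, the first terms act between mutually orthogonal subspaces, so their sum is a contraction. The other two terms each have norm at most $1/\ell$ by~\eqref{band}. Hence $\norm{\sum_{j=1}^\ell(I-P_j)GP_j}\le3$, and the same holds for $G^\top$. Since $GP_j-P_jG=(I-P_j)GP_j-P_jG(I-P_j)$, the commutator $M=G\Pi-\Pi G$ satisfies $\norm M\le6/\ell$. It also satisfies $MM^\top\preceq2GP_\ell G^\top+2P_\ell\preceq4B_\ell$.

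Put $W_0=J\Pi$. Applying~\eqref{iso} to $M$ and to $\Pi$ gives
\[
\norm{GW_0-W_0G}^2=\norm{JM}^2\le40\ell^{-2},\qquad\norm{W_0^\top W_0-\Pi^2}\le\ell^{-2}.
\]
In addition, $W_0v=\hat v$, so $\norm{W_0^\top\hat v-v}\le\ell^{-2}$. The map $W=(1+\ell^{-2})^{-1/2}W_0$ has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:S}}

For (a), take $Y\in\cU_0$ and $x\ne0$. Scale $x$ so that $\xi=(x,Yx)$ is a unit vector. The right-hand side of~\eqref{lmi} is nonnegative at this point.

For (b), the case $\Phi\succeq0$ is immediate. We therefore scale $\Phi$ so that its smallest eigenvalue is $-1$, with unit eigenvector $e$. Suppose that~\eqref{lmi} is infeasible.

\emph{Step 1: Separation.}
The right-hand sides of~\eqref{lmi} that have degree at most $2d$ form a convex cone $\mathcal C$. There is a nonzero linear functional $\varphi$ on the polynomials of degree at most $2d$ that is nonnegative on $\mathcal C$ and satisfies $\varphi(\xi^\top\Phi\xi)\le0$.

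For $\deg f\le d-1$, the cone contains $f^2(1-\xi_i^2)$. It also contains $f^2(1-Y_{ij}^2)$, which is the quadratic form of the block $\left[\begin{smallmatrix}I&Y^\top\\Y&I\end{smallmatrix}\right]$ at the vector $(fe_j,-fY_{ij}e_i)$. By induction, $0\le\varphi(f^2)\le\varphi(1)$ for all monomials $f$ of degree at most $d$. The Cauchy--Schwarz inequality then bounds $|\varphi|$ by $\varphi(1)$ on all monomials of degree at most $2d$. Thus $\varphi(1)>0$, and after scaling, $\varphi$ is a moment functional of order $d$. Let $\varphi'$ be given by Lemma~\ref{lem:rew} with $t=\ell^{25\ell}$, and let $b'$ and $C'$ be its mean and covariance.

\emph{Step 2: A solution on a larger space.}
Let $\R^N=\R^r\oplus\R^q\oplus\R^s$. Extend all vectors and matrices to $\R^N$ by zeros, and let $\mathsf P$ and $\mathsf Q$ be the projections onto $\R^r$ and $\R^q$. Fix $Y^*\in\cU_0$, and put $G=(\cL(Y^*)/(2h+1))^{1/2}$. We use the list of $\nu=4h+6$ contractions
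\[
I,\ \mathsf P,\ \mathsf Q,\ G,\ Y^*,\ Y^{*\top},\quad L_j,\ L_j^\top,\ M_j,\ M_j^\top\quad(1\le j\le h).
\]
It does not depend on $\varphi'$, and $\ell\ge5\nu$.

Given $\varphi'$, let $\cH$ be the space of affine polynomials with inner product $\varphi'(ff')$, modulo its null space. Vectors of affine polynomials represent elements of $\R^N\otimes\cH$. Let $v$ be the unit vector represented by $\xi$. Define an operator $\bY$ on $\R^N\otimes\cH$ by
\[
\langle f,\bY f'\rangle=\varphi'(f^\top Yf').
\]
It is well defined by the Cauchy--Schwarz inequality, because $\varphi'$ has order $2$. The properties of $\varphi'$ give
\begin{equation}\label{dil}
\cL(\bY)\succeq0,\qquad\norm\bY\le1,\qquad\bY\mathsf Pv=\mathsf Qv.
\end{equation}
In particular, $\norm{\mathsf Pv}^2\ge1/2$.

\emph{Step 3: Gaussian rounding.}
Let $g=1+g_0\in\cH$, where $g_0$ is a standard Gaussian vector in the orthogonal complement of the constant polynomial. Conditionally on $\varphi'$, the vector $\hat v=(I\otimes g^\top)v$ is Gaussian with mean $b'$ and covariance $C'$. For a symmetric contraction $M$, the variable $\hat v^\top M\hat v$ has conditional mean $\langle v,Mv\rangle$ and conditional variance
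\[
2\tr(MC'MC')+4b'^\top MC'Mb'\le4\norm{C'}.
\]
Taking $M=I$ gives $\E\norm{\hat v}^4\le5$. Next, take for $M$ the symmetric parts of the products $U^\top U'$ of words. By Chebyshev's inequality, the probability $\pi$ that~\eqref{gram} fails satisfies
\begin{equation}\label{prob}
\pi\le\nu^{2\ell}\cdot4t^{-1/2}\ell^{10\ell}\le4\ell^{-\ell/2}\le\ell^{-4}.
\end{equation}

\emph{Step 4: Construction of a nearly feasible matrix.}
Suppose that~\eqref{gram} holds. Take $W$ and $\eta=7/\ell\le\delta/(70h)$ from Lemma~\ref{lem:loc}, and define
\[
\hat Y=Y^*+\mathsf QW(\bY-Y^*)W^\top\mathsf P\in\R^{q\times r}.
\]
We have $\norm{\bY-Y^*}\le2$ and $\norm{\hat Y}\le3$. Since $L_j\mathsf Q=L_j$ and $\mathsf PM_j=M_j$ for $j\ge1$, the lemma gives $L_j(\hat Y-Y^*)M_j\approx_{4\eta}WL_j(\bY-Y^*)M_jW^\top$. Therefore,
\[
\cL(\hat Y)\approx_{8h\eta}W\cL(\bY)W^\top+(2h+1)(G^2-WG^2W^\top).
\]
The first term is positive semidefinite, and $WG^2W^\top\approx_{2\eta}GWW^\top G\preceq G^2$. Hence
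\begin{equation}\label{near}
\cL(\hat Y)\succeq-(12h+2)\eta I\succeq-14h\eta I.
\end{equation}

Write $\hat x=\mathsf P\hat v$ and $\hat w=\mathsf Q\hat v$. Both $I$ and $\mathsf P$ are words, so~\eqref{gram} gives $\norm{\hat v}\le2$ and $\norm{\hat x}\ge0.7$. The lemma gives $W^\top\hat x\approx_{3\eta}\mathsf Pv$. Using~\eqref{dil}, we obtain
\[
W(\bY-Y^*)W^\top\hat x\approx_{6\eta}W(\mathsf Q-Y^*)v\approx_{4\eta}\hat w-Y^*\hat x.
\]
Thus $\hat Y\hat x\approx_{10\eta}\hat w$.

\emph{Step 5: Contradiction.}
Still assuming~\eqref{gram}, let $(x',w')=\hat v\pm\eta e$ with either sign. Then $\norm{x'}\ge1/2$ and $\norm{w'-\hat Yx'}\le14\eta$. The matrix
\[
Y'=\hat Y+(w'-\hat Yx')x'^\top/\norm{x'}^2
\]
satisfies $Y'x'=w'$ and $Y'\approx_{28\eta}\hat Y$. By~\eqref{near}, $\cL(Y')\succeq-70h\eta I\succeq-\delta I$. The hypothesis of (b) therefore gives $(\hat v\pm\eta e)^\top\Phi(\hat v\pm\eta e)\ge0$. Averaging over the two signs yields $\hat v^\top\Phi\hat v\ge\eta^2$.

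When~\eqref{gram} fails, we still have $\hat v^\top\Phi\hat v\ge-\norm{\hat v}^2$. Since $\E\hat v\hat v^\top=\varphi(\xi\xi^\top)$, the Cauchy--Schwarz inequality and~\eqref{prob} give
\[
0\ge\varphi(\xi^\top\Phi\xi)=\E\,\hat v^\top\Phi\hat v\ge49\ell^{-2}(1-\pi)-\sqrt{5\pi}>0.
\]
This contradiction proves (b).\hfill$\square$

\section{NEARLY LOSSLESS CONTROLLER DESIGN}\label{sec:design}
\subsection{An LMI of Polynomial Size}

We now apply Theorem~\ref{thm:S} to the constraints~\eqref{cvx}.

\begin{thm}\label{thm:main}
For every $K\ge1$ and $\epsilon\in(0,1/4]$, there is an order $d\le\exp((K/\epsilon)^{O(1)})$ with the following property. For all $n,m,T$ and all data and bounds satisfying Assumption~\ref{ass}, an explicit LMI of the form~\eqref{lmi} and of order $d$ is $\epsilon$-lossless. Its size is $(K(n+m))^{O(d)}$, and it depends on the measurements only through $DD^\top$.
\end{thm}
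\begin{proof}
Let $Y$ be $1/(17K)$ times the vertical stack of $Z^\top$ and $K^2$ matrices of size $n\times n$. Arrange these matrices as a $K\times K$ block matrix, and let $\Gamma$ be its symmetric part. Put $F_0=(I-\kappa FF^\top)^{1/2}$ and
\[
\Xi=\sum_{k,l}\Gamma_{kl}-\Upsilon_0\Upsilon_0^\top-\kappa\sum_{k\in\cI}\bigl(\Gamma_{kk}-E_kE_k^\top-E_kF_k^\top Z^\top-ZF_kE_k^\top\bigr).
\]
By Schur complements,~\eqref{cvx} with $\rho=0$ says that the following affine functions of $Y$ are positive semidefinite:
\begin{equation}\label{blocks}
\Gamma,\qquad\mat{\Gamma_{kk}&G_k\\G_k^\top&I}\ (k\in\cI),\qquad E_kE_k^\top-\Gamma_{kk}\ (k\notin\cI),\qquad\mat{\Xi&ZF_0\\F_0Z^\top&I}.
\end{equation}
They contain $O(K^2)$ terms of the form $LYM+(LYM)^\top$. By~\eqref{normal} and~\eqref{bounds}, we can take every $M$ to be a contraction, while every $L$ and every constant term has norm $O(K^2\kappa)$. Let $\beta=O(K^3/\epsilon)$ be a common bound for these norms that depends only on $K$ and $\epsilon$. Let $\cL(Y)$ be block diagonal, consisting of $\left[\begin{smallmatrix}I&Y^\top\\Y&I\end{smallmatrix}\right]$ and the blocks~\eqref{blocks} divided by $\beta$. It is a pencil of length $h=O(K^2)$.

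By Theorem~\ref{thm:cvx}(a), each $Z\in\Sigma_1$ extends to some $Y\in\cU_0$. Indeed, the stacked matrix has squared norm at most $16K+256K^2\le(17K)^2$. In particular, $\cU_0\ne\emptyset$.

Conversely, let $Y\in\cU_\delta$ with $\delta\le1$. Then $\norm Y\le2$, so $Z$ and $G_k$ have norm $O(K)$. Each block in~\eqref{blocks} is bounded below by $-\beta\delta I$. Taking Schur complements shows that each inequality in~\eqref{cvx} with $\rho=0$ holds up to an error $\delta'I$, where $\delta'=O(K^2\beta\delta)$. Hence $(Z,\Gamma+\delta'I)$ satisfies~\eqref{cvx} whenever $\rho^2\ge(2+\kappa K)\delta'$. We can thus choose $\delta=(\epsilon/K)^{O(1)}$, depending only on $K$ and $\epsilon$, so that Theorem~\ref{thm:cvx}(b) gives $Z\in\Sigma_{1+\epsilon}$.

By~\eqref{coord}, there is a constant matrix $\Lambda$ with $S^\top\Theta^{-1/2}=\Lambda\left[\begin{smallmatrix}I\\Y\end{smallmatrix}\right]$. Thus~\eqref{spec} is equivalent to~\eqref{qmi} with $\Lambda^\top\Phi\Lambda$ in place of $\Phi$. Use~\eqref{lmi} with this matrix and the smallest order allowed by Theorem~\ref{thm:S}. Parts (a) and (b) of that theorem give (P1) and (P2). The identity has $O(K^2(n+m)^2)$ indeterminates, which gives the size bound. Finally, $\hat S$, $VV^\top$, and $\Upsilon_0\Upsilon_0^\top$ are determined by $DD^\top$ and the noise bounds.
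\end{proof}

As an application, consider the dynamics $x_+=Ax+Bu+w$ with output $z=C_z[x^\top\ u^\top]^\top$. Let $\mathcal J(\gamma)$ be the infimum of
\[
\tr\Bigl(C_z\mat{I\\K_c}P\mat{I\\K_c}^\top C_z^\top\Bigr)
\]
over $K_c$ and $P\succ0$ such that $P\succeq(A+BK_c)P(A+BK_c)^\top+I$ on $\Sigma_\gamma$. This is the best bound on the squared $H_2$ norm that a common matrix $P$ certifies through this inequality.

\begin{cor}
Suppose that Assumption~\ref{ass} holds. Minimize $\tr(C_z\Psi C_z^\top)$ subject to the LMI of Theorem~\ref{thm:main} and
\[
\Psi=\mat{P&L^\top\\L&N}\succeq0,\qquad\Phi=\diag(P-I,-\Psi).
\]
Every feasible point gives a gain $K_c=LP^{-1}$ that stabilizes all of $\Sigma_1$. The problem is feasible if the data are informative at level $1+\epsilon$, and its infimum lies between $\mathcal J(1)$ and $\mathcal J(1+\epsilon)$.
\end{cor}
\begin{proof}
At a feasible point, (P1) gives $P\succeq I+[A\ B]\Psi[A\ B]^\top$ on $\Sigma_1$, so $P\succ0$. A Schur complement gives $\Psi\succeq\Psi_0\coloneqq[I\ K_c^\top]^\top P[I\ K_c^\top]$. This proves stabilization and the lower bound. Conversely, if $(P,K_c)$ is admissible for $\mathcal J(1+\epsilon)$, then $\Psi=\Psi_0$ is feasible by (P2). If the data are informative at level $1+\epsilon$, compactness of $\Sigma_{1+\epsilon}$ allows us to scale $P$ so that it is admissible.
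\end{proof}

\subsection{Complexity of the Exact Problem}

We finally show that the tolerance $\epsilon$ cannot be dropped, even for two sources and a large signal-to-noise ratio.

\begin{thm}\label{thm:hard}
Given rational data and bounds, it is NP-hard to distinguish data that are not informative at level $1$ from data that are informative at level $1+n^{-15}$. This holds for $K=2$, $m=1$, $R_1^V=0$, $R_2\succ0$, and instances that satisfy Assumption~\ref{ass} for every $\epsilon$.
\end{thm}
\begin{proof}
We reduce from the NP-complete problem of deciding whether a simple graph on $n$ vertices has a cut with at least $k$ edges~\cite{GJS}. We may assume that $1\le k\le n^2$ and that $n$ is large. Let $L$ be the graph Laplacian, and put
\[
M=I+n^{-3}L,\qquad\sigma=\max_{s\in\{\pm1\}^n}\norm{Ms}.
\]
Since $0\preceq L\preceq nI$, we have $I\preceq M\preceq2I$ and $0\le\norm{Ms}^2-n-8n^{-3}\operatorname{cut}(s)\le n^{-3}$. Choose a rational $\sigma_0>0$ of polynomial bit size with $|\sigma_0^2-n-(8k-4)n^{-3}|\le n^{-3}$. Then $\sigma^2/\sigma_0^2\ge1+n^{-4}$ if the required cut exists, and $\sigma^2/\sigma_0^2\le1-n^{-4}$ otherwise.

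We first simulate a cube with two energy bounds. Let $t_i=1/4+i/(4n)$, $D_1=\diag(t_1,\dots,t_n)$, and $D_2=I-D_1$. For $Z\in\R^{n\times(n+1)}$, let $g(Z)$ be the least $\gamma$ such that
\[
[I\ Z]=D_1\Omega_1+D_2\Omega_2,\qquad\norm{\Omega_1},\norm{\Omega_2}\le\gamma.
\]
Considering each row $Z_i$ separately gives
\begin{equation}\label{low}
g(Z)^2\ge1+\max_i\norm{Z_i}^2.
\end{equation}
Conversely, let $y=as$ with $s\in\{\pm1\}^n$, and let $u$ be a unit vector. Define a skew-symmetric matrix by $H_{ij}=y_iy_j/(t_i-t_j)$ for $i\ne j$. Then $\norm H\le4n^2a^2$ and $D_1H-HD_1=yy^\top-a^2I$. The matrices
\[
\Omega_1=[I+D_2H\ \ yu^\top],\qquad\Omega_2=[I-D_1H\ \ yu^\top]
\]
satisfy $D_1\Omega_1+D_2\Omega_2=[I\ yu^\top]$ and $\Omega_j\Omega_j^\top=(1+a^2)I+D_{3-j}HH^\top D_{3-j}$. Hence
\begin{equation}\label{up}
g(asu^\top)^2\le1+a^2+16n^4a^4.
\end{equation}

Next, set $b=n^{-5}$, $\omega=n^{20}$, $\tau=\sigma_0b/\omega$, $\gamma_0=1+b^2/2$, and $W=MD_2^2M$. Take $T=2n+1$ and
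\begin{gather*}
V=[0\ \ \omega I_{n+1}],\qquad X_+=[M\ \ \omega(1-\tau)I_n\ \ 0],\\
R_1=\diag(MD_1^2M,0,0),\qquad R_2=\diag(W/2,W/2,1).
\end{gather*}
We analyze these data at the levels $\gamma_0$ and $\gamma_0(1+n^{-15})$. Replacing $R_j$ by $\gamma_0^2R_j$ then gives the levels in the statement.

Write $[A\ B]=[(1-\tau)I\ \ 0]-MZ/\omega$, so that $SD=M[I\ Z]$. Let $\gamma(Z)$ be the least level at which $(A,B)$ is consistent. If $g(Z)\le2$, then $\norm Z=O(1)$. The same holds if $\gamma(Z)\le2$, because then $\norm Z=O(1+\norm Z/\omega)$. In either case,
\[
SR_1S^\top=MD_1^2M,\qquad SR_2S^\top=\tfrac12(W+AWA^\top)+BB^\top=W+O(n^{-20}).
\]
The set of matrices $S\Delta_j$ allowed by~\eqref{noise} is $\{N\mid NN^\top\preceq\gamma^2SR_jS^\top\}$. Since $W\succeq I/4$, it follows in either case that
\begin{equation}\label{gauge}
\gamma(Z)=(1+O(n^{-20}))g(Z).
\end{equation}
As $g(0)=1$, the set $\Sigma_{\gamma_0}$ is nonempty. The rest of Assumption~\ref{ass} follows from $R_2\succ0$, $R_1\preceq2R_2$, $\norm{R_2}=O(1)$, and $VV^\top=n^{40}I$.

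Suppose that the required cut does not exist. By~\eqref{low} and~\eqref{gauge}, every system consistent at level $\gamma_0(1+n^{-15})$ satisfies $\max_i\norm{Z_i}\le b(1+O(n^{-5}))$. For each unit vector $u$, the vector $Zu$ lies in the cube with this half-width. Thus $\norm{MZ}\le\sigma b(1+O(n^{-5}))<\omega\tau$, and $\norm A<1$. The data are informative with $P=I$ and $K_c=0$.

Suppose that the cut exists, and let $s$ attain $\sigma$. Take $a=b(1-n^{-5})$, $u=(-Ms/\sigma,0)$, and $Z=asu^\top$. By~\eqref{up}, $g(Z)^2\le\gamma_0^2-2n^{-15}+O(n^{-16})$, so~\eqref{gauge} gives $(A,B)\in\Sigma_{\gamma_0}$. Here $B=0$, and $A$ has the eigenvalue $1-\tau+a\sigma/\omega>1$. The data are not informative at level $\gamma_0$.
\end{proof}

\section{CONCLUSIONS}\label{sec:con}

For a fixed number of energy-bounded noise sources, and under rank and signal-to-noise conditions, we have shown that LMIs of polynomial size come within any fixed factor $1+\epsilon$ of the exact noise tolerance for every QMI specification. The proof combines a convex description of the consistent systems with a matrix S-lemma whose multiplier degree is independent of the dimensions. Exact informativity is coNP-hard for two sources, and polynomial dependence of the running time on $1/\epsilon$ is impossible unless $\mathrm P=\mathrm{NP}$. We have not optimized the degree bound. The accuracy of the lowest orders of~\eqref{lmi} and the case of low signal-to-noise ratio remain open.

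\end{document}
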